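# Is One Learned Model Enough? Minimax-Optimal Plug-in Planning in Linear MDPs at Every Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

The plug-in approach to reinforcement learning fits a transition model and passes it to an arbitrary planner. Cui and Yang (2020) proved that this approach is minimax optimal for linear transition models with anchor states. We settle the general case.

Let the features be arbitrary vectors in $\mathbb R^d$ and let $H=1/(1-\gamma)$. For every $\epsilon\in(0,H]$, we use $\widetilde O(d^2H^3/\epsilon^2)$ adaptively collected samples to build one valid transition model. Planning in this model gives an $\epsilon$-optimal policy for all linear rewards simultaneously. The sample size matches the lower bound for a single known reward, and no simulator is needed when the initial state is fixed. Adaptivity is necessary: every method that chooses its queries in advance needs $\Omega(d^2H^4/\epsilon^2)$ samples.

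The same technique determines the minimax regret of time-homogeneous episodic linear MDPs with rewards in $[0,1]$. It is $\widetilde\Theta(\min\{dH\sqrt N,HN\})$ for every number $N$ of episodes, with no burn-in term. The results are statistical, and our model construction is not computationally efficient.

## 1 Introduction

Model-based reinforcement learning (RL) separates learning from planning. The agent estimates the dynamics once, and can then use any planner and any reward without collecting new data. In tabular Markov decision processes (MDPs), planning in the empirical model is minimax optimal for a given reward. Much less is known when the state space is large and the dynamics are described by features.

Cui and Yang (2020) studied this question for linear transition models. They obtained the optimal rate when every feature vector is a convex combination of a few anchors. Without anchors, their estimate can contain negative probabilities, so it need not define an MDP at all. Their guarantee then covers one particular planner and loses several powers of the horizon. Kitamura et al. (2023) later reached the optimal rate for arbitrary features, but with a model-free method, for one reward, and for $\epsilon\le 1/H$. This leaves the following question.

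> *For arbitrary linear features, can we learn a model that supports planning for every reward, at the optimal sample cost of solving just one?*

The obstacle is variance. Optimal rates in linear MDPs are usually obtained by weighting each sample by the inverse variance of the next-state value. A state-action pair can be informative for one value function and very noisy for another. The right data therefore appear to depend on the reward and on its unknown value function. Existing algorithms pay a large burn-in cost before their weights become accurate.

We answer the question positively. Although the variance at a single pair depends on the value function, its sum along a trajectory is small for every optimal value function. We use this fact to remove the weights from the analysis. A whole trajectory then acts as one observation in a $d$-dimensional linear bandit, and the same observation serves all rewards.

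We prove three results.

1. **An optimal plug-in model (Theorem 1).** One valid model, learned from $\widetilde O(d^2H^3/\epsilon^2)$ samples, serves all linear rewards and all planners. This holds for the full range of $\epsilon$, with no condition on the features.
2. **Necessity of adaptive sampling (Theorem 2).** Sampling at pairs chosen in advance, as in the classical plug-in approach, loses a factor $H$.
3. **Minimax regret without burn-in (Theorem 3).** In finite horizon MDPs, an optimistic plug-in solver has regret $\widetilde O(dH\sqrt N)$ for every $N$, even if the reward changes between episodes.

**Table 1: Samples needed for an $\epsilon$-optimal policy in a discounted linear MDP.**

| Work | Samples | $\epsilon$-range | Features | Rewards |
|---|---|---|---|---|
| Cui and Yang (2020) | $dH^3/\epsilon^2$ | $(0,\sqrt H]$ | anchors | one |
| Wang et al. (2021) | $dH^3/\epsilon^2$ | $(0,H]$ | anchors | one |
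| Cui and Yang (2020), value iteration | $dL^2\mathrm{poly}(H)/\epsilon^2$ | $(0,H)$ | regularity $L$ | one |
| Kitamura et al. (2023) | $d^2H^3/\epsilon^2$ | $(0,1/H]$ | arbitrary | one |
| **Theorem 1** | $d^2H^3/\epsilon^2$ | $(0,H]$ | arbitrary | all linear |

Logarithmic factors are omitted. The factor $d^2$ is unavoidable for arbitrary features.

## 2 Related Work

**Generative model.** The tabular plug-in approach was analyzed by Azar et al. (2013), Agarwal et al. (2020), Li et al. (2020) and Zurek and Chen (2026). Yang and Wang (2019) obtained the optimal rate with anchors. For arbitrary features, Taupin et al. (2022) obtained $\widetilde O(d^2H^4/\epsilon^2)$ by sampling from a G-optimal design. Theorem 2 shows that no fixed design improves this rate. The lower bound $\Omega(d^2H^3/\epsilon^2)$ is due to Weisz et al. (2022). Our hard instance adds a hidden low-variance region to a linear bandit construction of that type.

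**Online RL with linear features.** Jin et al. (2020) gave polynomial regret bounds, and Zanette et al. (2020) obtained $\widetilde O(dH^2\sqrt N)$. He et al. (2023) and Agarwal et al. (2023) obtained $\widetilde O(dH^{3/2}\sqrt N)+\mathrm{poly}(d,H)$. These works allow the kernel to change at each step.

For a time-homogeneous kernel, the closest work is Zhang et al. (2024b). Their algorithm is also computationally inefficient, and in our scaling its regret is $\widetilde O(H(d^{5.5}\sqrt N+d^{6.5}))$. They assume only a bound on the total reward, which is weaker than our per-step bound.

The optimal rate without burn-in was known for tabular MDPs (Zhang et al., 2024a) and linear mixture MDPs (Zhou and Gu, 2022). In both cases the bounds scale with the number of model parameters. A linear transition model has $d|\mathcal S|$ unknown parameters.

**Reward-free RL.** For linear MDPs with step-dependent kernels, Wagenmaker et al. (2022) and Hu et al. (2023) obtained leading terms of $d^2H^5/\epsilon^2$ and $d^2H^4/\epsilon^2$ episodes. Chen et al. (2022) studied reward-free plug-in planning in linear mixture MDPs.

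**Techniques.** We borrow the following ideas.

- Confidence sets defined by testing a net of directions and value functions come from Zhang et al. (2021, 2024b). Our tests use the empirical Bernstein supermartingale (Howard et al., 2021).
- The total variance argument follows Azar et al. (2013).
- Chen et al. (2026) use dyadic differences of slowly changing value functions in tabular MDPs. They show that the total variance of such a difference scales with its range. Lemma 2 is a pathwise version of that bound.
- Lemma 4 combines the bucket argument of Russo and Van Roy (2013) with the determinant potential (Abbasi-Yadkori et al., 2011).
- Trajectories serve as regression features in Efroni et al. (2021). Exploration by a clipped error recursion appears in Kaufmann et al. (2021).

The new step is Proposition 2. It converts confidence bounds whose weights change with the value function into a single bound with the optimal dependence on $d$.

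## 3 Preliminaries

**Markov decision process.** The state space $\mathcal S$ and the action space $\mathcal A$ are finite, and no bound depends on their sizes. Write $\mathcal X=\mathcal S\times\mathcal A$. The unknown kernel $P$ is the same at every step.

For a reward $r:\mathcal X\to[0,1]$, the discounted value of a policy is $V^\pi_{P,r}(s)=\mathbb E[\sum_{t\ge0}\gamma^tr(s_t,a_t)\mid s_0=s]$, and $H=1/(1-\gamma)$. In the finite horizon setting, the sum has $H$ undiscounted terms. The optimal value is $V^*_{P,r}$.

For a kernel $Q$ and a function $g$ on $\mathcal S$, put $Qg(x)=\sum_{s'}Q(s'|x)g(s')$. The variance under the true kernel is $\sigma_g^2=Pg^2-(Pg)^2$. We also view $g$ as a function on $\mathcal X$ through $g(s,a)=g(s)$. The norm $\|\cdot\|$ is the supremum norm.

**Linear transition model.** The learner knows a feature map $\phi:\mathcal X\to\mathbb R^d$.

**Definition 1.** Let $\mathcal L=\{x\mapsto\phi(x)^\top w:w\in\mathbb R^d\}$. A *linear transition model* is a probability kernel $Q$ with $Q(s'|\cdot)\in\mathcal L$ for every $s'$. The set of these kernels is $\mathcal P$.

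Our only assumption on the dynamics is $P\in\mathcal P$. Note that $Qg\in\mathcal L$ for all $Q\in\mathcal P$ and all $g$.

**Rewards.** Fix any known function $r_0:\mathcal X\to[0,1]$, and let
$$\mathcal R=\{r:\mathcal X\to[0,1]\ :\ r-r_0\in\mathcal L\}.$$
The choice $r_0=0$ gives all linear rewards. A general $r_0$ covers the arbitrary known reward considered by Cui and Yang (2020).

**Sampling.** An episode starts at a state of the learner's choice in a set $\mathcal S_0\subseteq\mathcal S$ and follows a policy for $T$ steps. Each transition counts as one sample. A generative model can simulate episodes with $\mathcal S_0=\mathcal S$. A singleton $\mathcal S_0$ is online interaction from a fixed initial state.

**Plug-in solver.** Given a discounted model $(\widehat P,r)$, the solver returns any policy $\widehat\pi:\mathcal S\to\mathcal A$ with $V^{\widehat\pi}_{\widehat P,r}\ge V^*_{\widehat P,r}-\epsilon_{\rm PS}$.

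## 4 Empirical Model Construction

We collect $N\ge3$ episodes. Their length is $T=\lceil H\ln N\rceil$ in the discounted setting and $T=H$ in the finite horizon setting. Episode $k$ visits the pairs $x_{k,t}=(s_{k,t},a_{k,t})$. For a function $e$ on $\mathcal X$, write
$$\langle e\rangle_k=\sum_{t=0}^{T-1}e(x_{k,t}).$$
Fix a failure probability $\delta\in(0,1)$. We write $a\lesssim b$ if $a\le C\ln^C(dNH/\delta)\,b$ for an absolute constant $C$.

We ask the model to predict only the expectations of functions that can occur as values. Let $\mathcal V$ be the class of functions
$$V(s)=\operatorname{clip}_{[0,1]}\max_a\big[\zeta r_0/H+\ell+|\ell'|\big](s,a),$$
where $\zeta\in\{0,1\}$ and $\ell,\ell'\in\mathcal L$ have norm at most $2$. By the Bellman equation, $\mathcal V$ contains $V^*_{Q,r}/H$ for all $Q\in\mathcal P$ and $r\in\mathcal R$.

Put $\eta=1/(NT)$. Let $\mathcal L_\eta$ be an $\eta^2$-net of $\{\ell\in\mathcal L:\|\ell\|\le2\}$ that contains $0$ and has at most $(5/\eta^2)^d$ elements. Restricting $\ell,\ell'$ to $\mathcal L_\eta$ gives an $\eta$-net $\mathcal V_\eta$ of $\mathcal V$ that contains $0$. Set
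$$\beta=\ln(40|\mathcal L_\eta|^7/\delta)\lesssim d.$$

**Definition 2 (Consistent models).** A *test* consists of a difference $g=V-V'$ with $V,V'\in\mathcal V_\eta$, together with $\ell_1,\ell_2,\ell_3\in\mathcal L_\eta$. Its weight function is
$$c=\frac{\ell_1}{8\big((\ell_2-\ell_3^2)_++|\ell_1|+\eta\big)}.$$
The set $\mathcal C_k$ consists of all $Q\in\mathcal P$ such that, for every test and every $j<k$,
$$\Big|\sum c(x)\big(g(s')-Qg(x)\big)\Big|\le\beta+\sum c(x)^2\big(g(s')-\ell_3(x)\big)^2.\tag{1}$$
Both sums run over the transitions $(x,s')$ in the first $j$ episodes.

The sets $\mathcal C_k$ are nested polytopes, and all their members are valid probability kernels. The functions $\ell_1,\ell_2,\ell_3$ are guesses for the model error, the second moment and the mean. Since every guess is tried, no variance has to be estimated beforehand.

**Proposition 1.** For any adaptive way of choosing the episodes, there is an event $\mathcal E$ of probability at least $1-\delta/2$ on which the following holds. We have $P\in\mathcal C_{N+1}$. Moreover, let $Q\in\mathcal C_k$, let $g=V-V'$ with $V,V'\in\mathcal V_\eta$, and let $b=(P-Q)g$. Then, with $0/0=0$,
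$$\sum_{i<k}\Big\langle\frac{b^2}{\sigma_g^2+|b|}\Big\rangle_i\le64\beta+65.\tag{2}$$

To choose episodes, we measure how much two consistent models can disagree along a trajectory. For $Q,Q'\in\mathcal P$ and $r\in\mathcal R$, put $V=V^*_{Q,r}/H$ and define
$$(\mathcal TF)(s)=\min\Big\{1,\ \max_a\big[\,|(Q-Q')V|+\gamma Q'F\,\big](s,a)\Big\}.\tag{3}$$
This operator is a monotone $\gamma$-contraction. Denote its fixed point by $W_{Q,Q',r}$.

**Algorithm 1: Reward-free model learning.**

1. For $k=1,\dots,N$:
   - Choose $Q,Q'\in\mathcal C_k$, $r\in\mathcal R$ and $s\in\mathcal S_0$ that maximize $W_{Q,Q',r}(s)$.
   - Start at $s$. For $T$ steps, take an action that attains the maximum in (3) with $F=W_{Q,Q',r}$.
2. Output any $\widehat P\in\mathcal C_{N+1}$.

The maximum exists by compactness. If some $\mathcal C_k$ is empty, which does not happen on $\mathcal E$, the algorithm acts arbitrarily.

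## 5 Plug-in Solver Approach for Linear Transition Models

### 5.1 General Linear Transition Model

**Theorem 1 (Sample complexity for discounted MDP).** Let $P\in\mathcal P$, $\epsilon\in(0,H]$ and $\delta\in(0,1)$. Run Algorithm 1 with a suitable $N=\widetilde O(d^2H^2/\epsilon^2)$, so that it uses
$$\widetilde O\Big(\frac{d^2}{(1-\gamma)^3\epsilon^2}\Big)$$
samples. With probability at least $1-\delta$, for every $r\in\mathcal R$ and every $\epsilon_{\rm PS}$-optimal policy $\widehat\pi$ of $(\widehat P,r)$,
$$V^{\widehat\pi}_{P,r}(s)\ge V^*_{P,r}(s)-\epsilon-\frac{\epsilon_{\rm PS}}{1-\gamma}\qquad\text{for all }s\in\mathcal S_0.$$
The notation $\widetilde O$ hides only powers of $\ln(2dH/(\epsilon\delta))$.

With a generative model, the guarantee holds at every state. The reward and the solver may be chosen after seeing the data.

The proof rests on the next proposition. Call $V\in\mathcal V$ *$k$-excessive* if $QV\le V+1/H$ on all of $\mathcal X$ for some $Q\in\mathcal C_k$. The normalized optimal value of any consistent model has this property, whatever the reward.

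**Proposition 2 (Total prediction error).** The following holds on $\mathcal E$. For each $k\le N$, take any $Q_k\in\mathcal C_k$ and any $k$-excessive functions $V_{k,0},\dots,V_{k,m}$, where $0\le m\le H$ and $\|V_{k,n}-V_{k,n-1}\|\le1/H$. Then
$$\sum_{k=1}^N\min\Big\{1,\ \big\langle\max_n|(P-Q_k)V_{k,n}|\big\rangle_k\Big\}\lesssim d\sqrt N.$$

Here is the idea for $m=0$. The weights in (2) depend on the value function, which changes in every episode. The usual elliptical potential argument therefore does not apply. However, the Cauchy–Schwarz inequality within one episode gives
$$\Big\langle\frac{b^2}{\sigma_g^2+|b|}\Big\rangle_i\ \ge\ \frac{\langle|b|\rangle_i^2}{\langle\sigma_g^2\rangle_i+\langle|b|\rangle_i}.\tag{4}$$
An excessive function is nearly a bounded supermartingale under every policy. Its total variance is therefore $\lesssim1$ on almost all past episodes, including those collected for other rewards. Together, (2) and (4) yield
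$$\sum_{i<k}\min\{1,\langle|b|\rangle_i^2\}\lesssim d.$$
This constraint has no weights, and $b$ lies in a space of dimension $d$. A counting argument then gives $d\sqrt N$.

### 5.2 Adaptive Sampling Is Necessary

An algorithm is *non-adaptive* if it chooses all its queries before seeing any sample. Its choices may be random, and may depend on the features and the reward.

**Theorem 2 (Lower bounds).** Let $d\ge4$, $H\ge8$ and $0<\epsilon\le H/1536$. There are features and a known linear reward on a two-state space with the following property, in both the discounted and the finite horizon setting. Suppose an algorithm makes at most $n$ generative model queries. Suppose that, for every $P\in\mathcal P$, it returns with probability at least $3/4$ a policy that is $\epsilon$-optimal from the first state. Then, for an absolute constant $c_0>0$:

1. $n\ge c_0d^2H^3/\epsilon^2$.
2. If the algorithm is non-adaptive and $d\ge16\ln H+4$, then $n\ge c_0d^2H^4/\epsilon^2$.

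The discounted case of the first claim recovers the rate of Weisz et al. (2022), and shows that Theorem 1 is optimal. The second claim explains the role of anchors. With anchors, the features alone tell the learner where to sample. Without them, no fixed choice of pairs attains $H^3$, regardless of the estimator and the planner.

## 6 Extension to Finite Horizon MDP and Regret

At the start of episode $k$, an adaptive adversary reveals an initial state $s_k$ and a reward $r_k\in\mathcal R$. The *optimistic plug-in solver* chooses $Q_k\in\mathcal C_k$ to maximize $V^*_{Q,r_k}(s_k)$. It then runs any policy $\pi_k$ obtained by backward induction in $(Q_k,r_k)$.

**Theorem 3 (Minimax regret for finite horizon MDP).** For every $N\ge3$, with probability at least $1-\delta$,
$$\sum_{k=1}^N\big(V^*_{P,r_k}(s_k)-V^{\pi_k}_{P,r_k}(s_k)\big)\lesssim\min\{dH\sqrt N,\ HN\}.$$
Conversely, for $d\ge4$ and $H\ge8$, every algorithm has expected regret $\Omega(\min\{dH\sqrt N,HN\})$ on some instance with a fixed reward and a fixed initial state.

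After dividing by the value range $H$, this is the regret of a $d$-dimensional linear bandit at every sample size.

For a fixed reward and initial state, the uniform mixture of $\pi_1,\dots,\pi_N$ is $\epsilon$-optimal after $\widetilde O(d^2H^3/\epsilon^2)$ samples, for all $\epsilon\in(0,H]$. Cui and Yang (2020) conjectured this cubic dependence on the horizon for their anchor-based estimator. Theorem 3 attains it with a different estimator and arbitrary features.

## 7 Discussion

For time-homogeneous linear MDPs, the worst-case sample cost of model-based RL is now determined up to logarithmic factors. In the discounted setting, one reward-independent model is as cheap as one policy. Neither exploration nor a small sample budget changes the rate. The price of arbitrary features is a second factor of $d$ and the need to sample adaptively.

Several questions lie outside these results.

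- *Computation.* The polytope $\mathcal C_k$ has exponentially many constraints in $d$, and both algorithms solve nonconvex problems over it. We do not have a polynomial-time version.
- *Step-dependent kernels and sparse rewards.* The proof evaluates one value function at every step of a past trajectory. This uses a fixed kernel. In the finite horizon setting, it also uses the per-step bound on rewards.
- *One model for finite horizons.* Theorem 3 allows changing rewards, but chooses a model for each. We have not proved a finite horizon version of the single-model guarantee in Theorem 1.
- *Stochastic games.* The value of a game is not a supermartingale under all pairs of strategies, so our total variance argument does not apply.

# Appendix

**Notation.** Put $\lambda=8\ln(2N)+1$. Episode $i$ is *regular* for $f:\mathcal S\to[0,1]$ if
$$|\langle Pf-f\rangle_i|\le\tfrac18\langle\sigma_f^2\rangle_i+\lambda.\tag{5}$$
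For distinct $V,V'\in\mathcal V_\eta$ with $\Delta=\|V-V'\|$, put $U_{V,V'}=(V-V'+\Delta)/(2\Delta)$. This function takes values in $[0,1]$. Let $\mathcal F$ consist of the functions $V$, $(1-V)^2$ and $U_{V,V'}^2$ for $V,V'\in\mathcal V_\eta$. Finally, put $e_V=(PV-V)_+$.

## A Empirical Model Construction

The event $\mathcal E$ is the intersection of three events.

- **(E1)** $P\in\mathcal C_{N+1}$.
- **(E2)** For every test and every $j\le N$, summing over the first $j$ episodes,
$$\sum c^2(g(s')-\ell_3)^2\le\beta+2\sum c^2\big(\sigma_g^2+(Pg-\ell_3)^2\big).$$
- **(E3)** Every $f\in\mathcal F$ has at most $\beta+2$ irregular episodes.

**Lemma 1.** $\Pr(\mathcal E)\ge1-\delta/2$.

*Proof.* We use Ville's inequality: a nonnegative supermartingale starting at $1$ ever exceeds $e^\beta$ with probability at most $e^{-\beta}$. All expectations below are conditional on the past.

For (E1), fix a test and a sign, and put $Y=\pm c(x)(g(s')-\ell_3(x))$. Then $|Y|\le3/8$, so $e^{Y-Y^2}\le1+Y$. Hence $\mathbb E\exp(Y-\mathbb EY-Y^2)\le1$. Since $Y-\mathbb EY=\pm c(x)(g(s')-Pg(x))$, the kernel $P$ ever violates (1) for this test with probability at most $2e^{-\beta}$.

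For $Z\in[0,1]$, we have $e^Z\le1+2Z$, and so $\mathbb E\exp(Z-2\mathbb EZ)\le1$. Taking $Z=Y^2$ shows that (E2) fails for a given test with probability at most $e^{-\beta}$.

For (E3), put $\xi=Pf(x)-f(s')$. It has mean zero and $|\xi|\le1$, so $\mathbb E\exp(\pm\xi/8-\sigma_f^2(x)/64)\le1$. In each episode, with conditional probability at least $1-1/N$, we therefore have
$$\Big|\sum_t\xi_t\Big|\le\tfrac18\langle\sigma_f^2\rangle_i+8\ln(2N).$$
The sum differs from $\langle Pf-f\rangle_i$ by at most $1$, so such an episode is regular. Now let $Z$ be the indicator that an episode is irregular. The conditional means of these indicators sum to at most $1$. Thus (E3) fails for a given $f$ with probability at most $e^{-\beta}$.

There are at most $4|\mathcal L_\eta|^7$ tests, and $|\mathcal F|\le8|\mathcal L_\eta|^4$. The total failure probability is at most $20|\mathcal L_\eta|^7e^{-\beta}=\delta/2$. ∎

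*Proof of Proposition 1.* The functions $b$, $Pg^2$ and $Pg$ belong to $\mathcal L$ and have norm at most $2$. Choose $\ell_1,\ell_2,\ell_3\in\mathcal L_\eta$ within $\eta^2$ of them, in that order. Both $P$ and $Q$ pass this test. Subtracting their statistics and using (E2), we get
$$\sum cb\le2\beta+2\sum c^2(g(s')-\ell_3)^2\le4\beta+4\sum c^2(\sigma_g^2+\eta^4),\tag{6}$$
where the sums run over the first $k-1$ episodes.

Put $D=\sigma_g^2+|b|+\eta$ and $c^*=b/(8D)$. The quantity $(\ell_2-\ell_3^2)_++|\ell_1|+\eta$ is at least $\eta$ and differs from $D$ by at most $5\eta^2$. Since $|b|\le D$, it follows that $|c-c^*|\le6\eta^2/(8\eta)\le\eta$. Using $|c|,|c^*|\le1/8$, $|b|\le2$ and $\sigma_g^2\le1$, we obtain
$$cb-4c^2(\sigma_g^2+\eta^4)\ge c^*b-4(c^*)^2\sigma_g^2-4\eta\ge\frac{b^2}{16D}-4\eta.$$
Also $b^2/D\ge b^2/(\sigma_g^2+|b|)-\eta$. There are at most $NT=1/\eta$ transitions, so (6) gives (2). ∎

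## B Total Prediction Error

All arguments in this section are deterministic on $\mathcal E$.

**Lemma 2 (Total variance of a difference).** For any $V,V'\in\mathcal V_\eta$, all but at most $5(\beta+2)$ episodes $i$ satisfy
$$\langle\sigma^2_{V-V'}\rangle_i\le\|V-V'\|\,\big(40\lambda+24\langle e_V+e_{V'}\rangle_i\big).$$

*Proof.* Assume $V\ne V'$. By (E3), it suffices to consider an episode that is regular for $V$, $V'$, $(1-V)^2$, $(1-V')^2$ and $U_{V,V'}^2$. We omit its index.

For any $U:\mathcal S\to[0,1]$,
$$\sigma_U^2=PU^2-U^2+(U-PU)(U+PU)\le PU^2-U^2+2(U-PU)_+.$$
Squaring is $2$-Lipschitz on $[0,1]$, so $\sigma^2_{U^2}\le4\sigma_U^2$. If the episode is regular for $U^2$, then summing and rearranging gives
$$\langle\sigma_U^2\rangle\le2\lambda+4\langle(U-PU)_+\rangle.\tag{7}$$

Taking $U=1-V$ gives $\langle\sigma_V^2\rangle\le2\lambda+4\langle e_V\rangle$. Regularity for $V$ then yields
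$$\langle|PV-V|\rangle=2\langle e_V\rangle-\langle PV-V\rangle\le3\langle e_V\rangle+2\lambda.$$
The same holds for $V'$.

Finally, let $g=V-V'$ and $\Delta=\|g\|\le1$. Apply (7) to $U_{V,V'}$ and multiply by $4\Delta^2$:
$$\langle\sigma_g^2\rangle\le8\lambda\Delta^2+8\Delta\langle|Pg-g|\rangle\le\Delta\big(40\lambda+24\langle e_V+e_{V'}\rangle\big).\qquad∎$$

Call $V\in\mathcal V_\eta$ *$k$-admissible* if $QV\le V+3/H$ for some $Q\in\mathcal C_k$. Since $\eta\le1/H$, a net point within $\eta$ of a $k$-excessive function is $k$-admissible. So is the zero function.

**Lemma 3 (Removing the weights).** Let $V,V'$ be $k$-admissible, with $\|V-V'\|\le3/M$ for some $M\ge1$. Let $Q\in\mathcal C_k$ and $b=(P-Q)(V-V')$. Then
$$\sum_{i<k}\min\big\{1,\ \langle|b|\rangle_i,\ M\langle|b|\rangle_i^2\big\}\lesssim d.$$

*Proof.* Let $Q_V\in\mathcal C_k$ be a model for which $V$ is admissible, and put $f_i=\langle|(P-Q_V)V|\rangle_i$. Then
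$$\langle e_V\rangle_i\le3T/H+f_i\lesssim1+f_i.$$
Lemma 2 for the pair $(V,0)$ gives $\langle\sigma_V^2\rangle_i\lesssim1+f_i$, except on $\lesssim d$ episodes.

Apply (2) to $Q_V$ and $g=V$. By (4), each non-exceptional episode with $f_i>1$ contributes $\gtrsim1$ to that sum. Hence there are $\lesssim d$ such episodes. We conclude that $\langle e_V\rangle_i\lesssim1$ for all but $\lesssim d$ episodes $i<k$. The same holds for $V'$.

Lemma 2 for the pair $(V,V')$ now gives $\langle\sigma_{V-V'}^2\rangle_i\lesssim1/M$, again with $\lesssim d$ exceptions. Each exception contributes at most $1$ to the sum in the statement. On every other episode, (4) gives
$$\min\{\langle|b|\rangle_i,\ M\langle|b|\rangle_i^2\}\le\frac{2\langle|b|\rangle_i^2}{1/M+\langle|b|\rangle_i}\lesssim\Big\langle\frac{b^2}{\sigma^2_{V-V'}+|b|}\Big\rangle_i.$$
Summing and applying (2) completes the proof. ∎

**Lemma 4 (Trajectory potential).** Let $1\le M\le T$ and $B\ge1$. For each $k\le N$, let $\mathcal B_k\subset\mathcal L$ be a nonempty set of at most $M$ functions of norm at most $2$. Suppose every $b\in\mathcal B_k$ satisfies
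$$\sum_{i<k}\min\{1,\ \langle|b|\rangle_i,\ M\langle|b|\rangle_i^2\}\le B.$$
Then
$$\sum_{k=1}^N\min\Big\{1,\big\langle\max_{b\in\mathcal B_k}|b|\big\rangle_k\Big\}\lesssim\sqrt{dBN}.$$

*Proof.* The claim is trivial if $N\le dB$, so assume $N>dB$.

*Coordinates.* We may assume that the features span $\mathbb R^d$. Choose $d$ feature vectors with the largest absolute determinant, and use them as the basis. Cramer's rule gives $\|\phi(x)\|_\infty\le1$ for all $x$. If $b=\phi^\top u$ and $\|b\|\le2$, then each coordinate of $u$ is a value of $b$, so $\|u\|_2^2\le4d$.

*Items.* Assign each step of episode $k$ to a function $b\in\mathcal B_k$ that maximizes $|b|$ at that step. An *item* is a pair $j=(k,b)$. Let $u_j$ be the coefficient vector of $b$, and put
$$\psi_j=\sum_{t\text{ assigned to }b}\operatorname{sign}\big(b(x_{k,t})\big)\,\phi(x_{k,t}),\qquad y_j=\psi_j^\top u_j\ge0.$$
The sizes $y_j$ in episode $k$ add up to $\langle\max_b|b|\rangle_k$. For every $u$ and every episode $i$,
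$$\sum_{j\text{ in episode }i}|\psi_j^\top u|\le\langle|\phi^\top u|\rangle_i.\tag{8}$$

*Counting large items.* Fix $\alpha\in[1/(2T\sqrt N),1]$. In each episode, select $\lceil1/\alpha\rceil$ items of size at least $\alpha$, or all such items if there are fewer. Let $n_k(\alpha)$ be the number selected in episode $k$. We claim that
$$\sum_kn_k(\alpha)\lesssim dB\Big(\frac1\alpha+\frac1{M\alpha^2}\Big).\tag{9}$$

Process the selected items in order of their episodes. A bucket $J$ *accepts* item $j$ if $\sum_{j'\in J}(\psi_{j'}^\top u_j)^2\le\alpha^2$. Put $j$ in an accepting bucket, and open a new bucket if there is none.

We first bound the size of a bucket. Let $\Lambda=\frac{\alpha^2}{4d}I+\sum_{j'\in J}\psi_{j'}\psi_{j'}^\top$ just before $j$ is inserted into $J$. Then $u_j^\top\Lambda u_j\le2\alpha^2$ and $\psi_j^\top u_j\ge\alpha$. By Cauchy–Schwarz, $\psi_j^\top\Lambda^{-1}\psi_j\ge1/2$. Each insertion therefore multiplies $\det\Lambda$ by at least $3/2$. Since $\sum_j\|\psi_j\|_2^2\le dNT^2$, a bucket holds at most
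$$\frac{d\ln(1+4dNT^2/\alpha^2)}{\ln(3/2)}\lesssim d$$
items.

We next bound the number of buckets. Fix $j=(k,b)$ and put $a_{j'}=|\psi_{j'}^\top u_j|$. Every bucket $J$ that rejects $j$ satisfies $\sum_{j'\in J}\min\{\alpha^2,a_{j'}^2\}\ge\alpha^2$.

Episode $i$ has at most $2/\alpha$ selected items. By (8), their numbers $a_{j'}$ add up to at most $f_i=\langle|b|\rangle_i$. Summing over these items gives
$$\sum_{j'}\min\{\alpha^2,a_{j'}^2\}\le\min\{2\alpha,\ \alpha f_i,\ f_i^2\}\le\Big(2\alpha+\frac1M\Big)\min\{1,f_i,Mf_i^2\}.$$
The episodes $i<k$ contribute at most $(2\alpha+1/M)B$ in total, and episode $k$ contributes at most $2\alpha$. Thus at most $(4\alpha+1/M)B/\alpha^2$ buckets reject any one item. The number of buckets exceeds this by at most one, which proves (9).

*Summing over scales.* Let $\alpha_0$ be the largest power of $1/2$ that is at most $\sqrt{dB/N}/M$. Let $\alpha$ range over $1,\frac12,\dots,\alpha_0$. For each episode,
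$$\min\Big\{1,\sum_{j\text{ in episode }k}y_j\Big\}\le M\alpha_0+\sum_\alpha2\alpha\,n_k(\alpha).$$
This is clear if $n_k(\alpha)=\lceil1/\alpha\rceil$ for some $\alpha$. Otherwise all sizes are below $1$, and every item with size in $[\alpha,2\alpha)$ is selected at scale $\alpha$. The items smaller than $\alpha_0$ contribute at most $M\alpha_0$.

Summing over $k$ and using (9), the total is
$$\lesssim NM\alpha_0+dB+\frac{dB}{M\alpha_0}\lesssim\sqrt{dBN}.\qquad∎$$

*Proof of Proposition 2.* Replace each $V_{k,n}$ by a net point $\widetilde V_{k,n}$ within $\eta$ of it. This changes the sum by at most $2\eta NT=2$. The new functions are $k$-admissible.

For each power of two $L$ with $1\le L\le m$, consider the differences
$$\widetilde V_{k,(j+1)L}-\widetilde V_{k,jL},\qquad j\ge0,\quad(j+1)L\le m.$$
There are at most $M=H/L$ of them, and each has norm at most $L/H+2\eta\le3/M$. Add one more level, consisting of the single difference $\widetilde V_{k,0}-0$, with $M=1$.

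By the binary expansion of $n$, the function $\widetilde V_{k,n}$ is a sum of at most one difference from each level. Hence, pointwise,
$$\max_n|(P-Q_k)\widetilde V_{k,n}|\le\sum_{\text{levels}}\ \max_{g\text{ in the level}}|(P-Q_k)g|.$$
At each level, Lemma 3 verifies the hypothesis of Lemma 4 with $B\lesssim d$. Each level therefore contributes $\lesssim d\sqrt N$. There are at most $2+\log_2H$ levels, and $\min\{1,\cdot\}$ is subadditive on $[0,\infty)$. ∎

## C Sample Complexity for Discounted MDP

**Lemma 5.** Let $e\ge0$, $\kappa\ge0$, and let $(\pi_t)$ be a deterministic policy. Suppose the functions $F_0,\dots,F_T:\mathcal S\to(-\infty,1]$ satisfy $F_T\le\kappa$ and
$$F_t(s)\le(e+PF_{t+1})(s,\pi_t(s))\qquad\text{for all }s\text{ and }t<T.$$
Then, along the trajectory of this policy from $s_0$,
$$F_0(s_0)\le2\,\mathbb E\min\Big\{1,\sum_{t<T}e(x_t)\Big\}+\kappa.$$

*Proof.* Let $\tau$ be the first $t<T$ with $\sum_{t'\le t}e(x_{t'})>1$, and let $\tau=T$ if there is none. This is a stopping time, because $s_t$ determines $x_t$. The process $\sum_{t'<t}e(x_{t'})+F_t(s_t)$ is a submartingale. Optional stopping gives
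$$F_0(s_0)\le\mathbb E\sum_{t<\tau}e(x_t)+\Pr(\tau<T)+\kappa.$$
Each of the first two terms is at most $\mathbb E\min\{1,\sum_te(x_t)\}$. ∎

*Proof of Theorem 1.* Let $\omega_k$ be the maximum of $W_{Q,Q',r}(s)$ over $Q,Q'\in\mathcal C_k$, $r\in\mathcal R$ and $s\in\mathcal S_0$. It is nonincreasing in $k$.

*Step 1: $\omega_{N+1}$ is small.* Let $Q,Q',r$ be the choices in episode $k$. Put $V=V^*_{Q,r}/H$ and $W=W_{Q,Q',r}$. Both functions belong to $\mathcal V$. They satisfy $\gamma QV\le V$ and $\gamma Q'W\le W$. Since they are bounded by $1$, both are $k$-excessive. Define
$$e_k=|(P-Q)V|+|(P-Q')V|+|(P-Q')W|,\qquad Y_k=\min\{1,\langle e_k\rangle_k\},$$
with $Y_k=0$ if $\mathcal C_k$ is empty.

At the actions taken by the algorithm, (3) gives $W\le e_k+\gamma PW$. Apply Lemma 5 with $F_t=\gamma^tW$ and $\kappa=\gamma^T\le1/N$:
$$\omega_k\le2\,\mathbb E[Y_k\mid\text{episodes before }k]+1/N.$$
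Three applications of Proposition 2 with $m=0$ give $\sum_kY_k\lesssim d\sqrt N$ on $\mathcal E$. By Azuma's inequality, with probability at least $1-\delta/2$, the conditional means sum to at most $\sum_kY_k+\sqrt{2N\ln(2/\delta)}$. Thus, with probability at least $1-\delta$, the event $\mathcal E$ holds and
$$\omega_{N+1}\le\frac1N\sum_{k=1}^N\omega_k\lesssim\frac d{\sqrt N}.$$
A suitable $N=\widetilde O(d^2H^2/\epsilon^2)$ makes $\omega_{N+1}\le\epsilon/(2H)$. The number of samples is $NT=\widetilde O(d^2H^3/\epsilon^2)$.

*Step 2: every plug-in policy is good.* Fix $r\in\mathcal R$. Let $\mathcal T$ be the operator (3) for $Q=\widehat P$ and $Q'=P$, and let $W$ be its fixed point. Both models lie in $\mathcal C_{N+1}$, so $W\le\epsilon/(2H)$ on $\mathcal S_0$. Since $\mathcal T$ is a monotone contraction, $F\le\mathcal TF$ implies $F\le W$.

Put $V=V^*_{\widehat P,r}/H$ and $\rho=|(\widehat P-P)V|$. Consider
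$$F=V^*_{P,r}/H-V,\qquad F'=V-V^{\widehat\pi}_{P,r}/H-\epsilon_{\rm PS}.$$
Both functions are at most $1$.

At an optimal action of $(P,r)$, the Bellman equations give $F\le\rho+\gamma PF$. Hence $F\le W$.

At the action $\widehat\pi(s)$, the accuracy of the solver gives
$$V\le r/H+\gamma\widehat PV+(1-\gamma)\epsilon_{\rm PS}.$$
Subtracting the Bellman equation of $\widehat\pi$ under $P$ yields $F'\le\rho+\gamma PF'$. Hence $F'\le W$.

Adding the two bounds, we obtain on $\mathcal S_0$
$$V^*_{P,r}-V^{\widehat\pi}_{P,r}\le2HW+H\epsilon_{\rm PS}\le\epsilon+H\epsilon_{\rm PS}.\qquad∎$$

## D Lower Bounds

*Proof of Theorem 2.* Let $p=\lfloor(d-2)/2\rfloor$ and $\alpha=1536\epsilon/H\le1$.

*The instances.* The first state is *live* and has reward $1$. The second is *dead*, absorbing, and has reward $0$. The actions are pairs $(y,z)\in\{\pm1\}^p\times\{\pm1\}^p$. The features are
$$\phi(\text{dead},\cdot)=(1,0,0,0),\qquad\phi(\text{live},(y,z))=(0,1,y,z),$$
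padded with a zero if necessary. The reward is the second coordinate.

An instance is indexed by $(y^*,z^*)$. From the live state, action $(y,z)$ leads to the dead state with probability
$$q(y,z)=\frac1H+\frac14\operatorname{dist}(y,y^*)+\frac\alpha H\operatorname{dist}(z,z^*)\ \in\ \Big[\frac1H,\frac12\Big].$$
Here $\operatorname{dist}$ is the Hamming distance divided by $p$. The function $q$ is affine in $(y,z)$, so the kernel belongs to $\mathcal P$.

*A good policy estimates $z^*$.* While the process is live, a policy observes nothing new. Any policy, even a randomized and history-dependent one, is therefore described by a random action sequence $(y_t,z_t)$ whose law does not depend on the instance. Its value is
$$\mathbb E\sum_tw_t\prod_{i<t}\big(1-q(y_i,z_i)\big),$$
where $w_t=\gamma^t$ or $w_t=\mathbf 1\{t<H\}$. The optimal value is $\sum_tw_t(1-1/H)^t$.

Let $h=\lfloor H/2\rfloor\ge H/3$, and let $D$ be the average of $\operatorname{dist}(z_i,z^*)$ over $i<h$. For $t\ge h$, the product above is at most $(1-1/H)^te^{-\alpha D/3}$. There are at least $H/2$ integers $t$ in $[h,H)$, and each has $w_t(1-1/H)^t\ge1/16$. Since $1-e^{-\alpha D/3}\ge\alpha D/6$, the suboptimality of the policy is at least
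$$\frac{\alpha H}{192}\,\mathbb ED=8\epsilon\,\mathbb ED.$$

From the returned policy, draw an action sequence and a uniform index $i<h$, and put $\widehat z=z_i$. This uses no further queries. On every instance,
$$\mathbb E\operatorname{dist}(\widehat z,z^*)\le\tfrac18+\tfrac14=\tfrac38.\tag{10}$$

*Information.* Draw $(y^*,z^*)$ and a coordinate $j\in\{1,\dots,p\}$ uniformly. Compare the law of the transcript with its law after flipping $z^*_j$. Let $\mathrm{TV}$ and $\mathrm{KL}$ be their total variation distance and relative entropy.

The two-point testing bound gives $\Pr(\widehat z_j\ne z_j^*)\ge(1-\mathbb E\,\mathrm{TV})/2$. By (10), $\mathbb E\,\mathrm{TV}\ge1/4$. Pinsker's and Jensen's inequalities then give $\mathbb E\,\mathrm{KL}\ge1/8$.

The flip changes each $q$ by $\alpha/(Hp)$. The chain rule and the Bernoulli bound $\mathrm{kl}(q,q')\le(q-q')^2/(q'(1-q'))$ give
$$\frac18\le\frac{2\alpha^2}{H^2p^2}\ \mathbb E\sum_{\text{live queries }(y,z)}\frac1{1/H+\operatorname{dist}(y,y^*)/4}.\tag{11}$$
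Each summand is at most $H$, so $n\ge Hp^2/(16\alpha^2)$. This proves the first claim.

For a non-adaptive algorithm, the queries are independent of $y^*$. The assumption on $d$ gives $p\ge8\ln H$. By Hoeffding's inequality,
$$\Pr\big(\operatorname{dist}(y,y^*)<1/4\big)\le e^{-p/8}\le1/H.$$
Each summand in (11) then has mean at most $17$, so $n\ge H^2p^2/(272\alpha^2)$. This proves the second claim. ∎

## E Regret for Finite Horizon MDP

*Proof of Theorem 3.* Define the normalized values of the optimistic model by
$$V_{k,0}=0,\qquad V_{k,n+1}=\max_a\,[\,r_k/H+Q_kV_{k,n}\,]\quad(0\le n<H).$$
They belong to $\mathcal V$. The Bellman operator is nonexpansive, so $\|V_{k,n+1}-V_{k,n}\|\le\|V_{k,1}\|\le1/H$. For $n<H$, it follows that
$$Q_kV_{k,n}\le V_{k,n+1}\le V_{k,n}+1/H.$$
Thus $V_{k,0},\dots,V_{k,H-1}$ satisfy the hypotheses of Proposition 2. Put
$$e_k=\max_{n<H}|(P-Q_k)V_{k,n}|,\qquad Y_k=\min\{1,\langle e_k\rangle_k\},$$
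with $Y_k=0$ if $\mathcal C_k$ is empty. On $\mathcal E$, we have $\sum_kY_k\lesssim d\sqrt N$.

Let $V_t^{\pi_k}$ be the true value of $\pi_k$ from step $t$, and put $F_t=V_{k,H-t}-V_t^{\pi_k}/H$. Then $F_t\le1$ and $F_H=0$. At the actions of $\pi_k$, the Bellman equations give $F_t\le e_k+PF_{t+1}$. When $P\in\mathcal C_k$, optimism and Lemma 5 give
$$V^*_{P,r_k}(s_k)-V^{\pi_k}_{P,r_k}(s_k)\le HF_0(s_k)\le2H\,\mathbb E[Y_k\mid\text{earlier episodes},s_k,r_k].$$
Summing and applying Azuma's inequality as before, the regret is $\lesssim dH\sqrt N$ with probability at least $1-\delta$. It is always at most $HN$.

For the lower bound, use the instances of Theorem 2 with $\epsilon=c_1\min\{H,dH/\sqrt N\}$. Choose the absolute constant $c_1\le1/1536$ so that $c_1^2<c_0$. Then $NH<c_0d^2H^3/\epsilon^2$.

Suppose an online algorithm had expected regret at most $N\epsilon/4$ on every kernel in $\mathcal P$. Simulate it with $NH$ queries, and return one of its $N$ policies uniformly at random. By Markov's inequality, this policy is $\epsilon$-optimal with probability at least $3/4$. This contradicts Theorem 2. Hence the expected regret exceeds $N\epsilon/4=\Omega(\min\{HN,dH\sqrt N\})$ on some instance. ∎
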